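# RELIABILITY OF DATA-CONSISTENT MODELS WITH SCALAR MEMORY: AN APPROACH BASED ON RANDOM CYCLES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Distribution-free certificates for optimal data-consistent models are known when each observation is tested on its own. Bounds on noise energy, or on the gain of unmodeled dynamics, instead test each observation together with its whole past. We study convex model families with $d$ parameters in which the past acts through one scalar *reserve*, which is carried forward monotonically and never amplified. The data are i.i.d. with unknown distribution, and the reserve may be restarted at random instants. Under standard solvability assumptions, we prove that the optimal model is distributed exactly as the solution of a memoryless program whose constraints are the cycles of a random permutation. This gives a long-run certificate, even from a single record of geometric length, and the exact worst-case probability of a wrong next prediction. With $N$ data and $d$ random restarts, this probability is at most $1.72\,d/(N+1)$, however long the memory. Without restarts, its worst case is at least $1/2$ whenever $N+1\le e^{d-1}$.

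**Keywords:** Identification, Set-valued models, Dynamic uncertainty, Convex optimization, Random permutations.

## 1. INTRODUCTION

A model that has not been falsified by past data is useful to the extent that future data will not falsify it either. In (Calafiore *et al.*, 2002) it was proposed to select the smallest set-valued model consistent with the observations, and to certify its reliability with no knowledge of the distribution of the data generation mechanism (DGM). For i.i.d. data, sharp certificates were later supplied by the scenario approach. A convex model with $d$ parameters, fitted to $N$ data, fails on the next datum with probability at most $d/(N+1)$, and the worst-case distribution of its reliability is known; see (Calafiore and Campi, 2005), (Campi and Garatti, 2008), (Campi *et al.*, 2009).

In that theory the uncertainty in the model has no memory: one observation gives one constraint. Many uncertainty descriptions used in control are of a different kind. Energy-bounded noise (Fogel, 1979), unmodeled dynamics of bounded gain (Poolla *et al.*, 1994) and dissipation inequalities (Willems, 1972) constrain quantities that accumulate from the start of the experiment. The smallest unfalsified model can often still be computed by convex programming, but its constraints are neither independent nor exchangeable, even for i.i.d. data. Can such a model be certified, and how many data does its memory cost?

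We answer these questions for convex families whose memory is a single monotone, non-amplified scalar. The descriptions just mentioned have this form. The main step is to show that a record of data can be replaced by a collection of unrelated *cycles* of data, without changing the distribution of the optimal model. For i.i.d. data this has three consequences.

i) The long-run frequency of wrong predictions can be certified from any number of records of geometric length, including one (Theorem 2).

ii) If the memory is cleared at $m\ge1$ random instants, the next prediction is wrong with probability at most
$$\frac{m\,[(1+1/m)^d-1]}{N+1}.$$
Thus $d$ restarts recover the memoryless bound within the factor $e-1$ (Theorem 3).

iii) Without restarts, the worst-case probability of a wrong prediction equals the probability that a uniform permutation of $N+1$ objects has at most $d$ cycles. A basic gain model approaches this value, and can therefore need exponentially many data (Theorem 4).

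Existing guarantees handle memory by cutting it off. One may regard whole records as scenarios, but the resulting bound is void with fewer than $d$ records, and it does not concern the continuation of a record used for fitting. One may assume a finite dependence range, as in (Zieglmeier *et al.*, 2026). In conformal prediction, (Barber and Pananjady, 2025) allow mixing data and predictors with finite memory, with a loss of coverage that grows with the memory length. We keep the i.i.d. assumption on the data, but place no bound on the length of the memory.

Our method has its roots in fluctuation theory. The link between partial sums and cycles goes back to (Sparre Andersen, 1954) and (Spitzer, 1956); see also (Brunk, 1964) and (Abramson and Pitman, 2011). Lemma 2 below is a form of Spitzer's identity, proved by word factorization in the manner of (Schützenberger, 1965). Related distribution-free formulas for convex hulls of random walks appear in (Kabluchko *et al.*, 2017). To our knowledge, the transfer of this identity to solutions of convex programs, and the resulting certificates, are new.

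## 2. DATA-CONSISTENT MODELS WITH MEMORY

Let $x(k)=(\varphi(k),y(k))\in X$ collect the regressor $\varphi(k)\in\mathbb R^n$ and the output at time $k$. A model is specified by a parameter $\omega$ in a closed convex set $\Omega\subseteq\mathbb R^d$. It carries a *reserve*

$$s(k)=G(\omega,s(k-1),x(k)),\qquad s(0)=0, \tag{1}$$

and predicts that $y(k)$ belongs to

$$\mathcal I(k)\doteq\{y:\ G(\omega,s(k-1),(\varphi(k),y))\ge0\}. \tag{2}$$

**Definition 1.** A model is *consistent* with a data sequence if $s(k)\ge0$ at every instant of the sequence.

The following assumption is in force throughout Sections 2–4.

**Assumption 1.** The function $G$ is measurable. For each $x$ it is continuous and jointly concave in $(\omega,s)\in\Omega\times\mathbb R$, and

$$0\le G(\omega,s',x)-G(\omega,s,x)\le s'-s\qquad\text{for } s\le s'. \tag{3}$$

In words, additional reserve never hurts, and it may be kept or lost but not amplified.

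### 2.1 Common model structures

Fix a forgetting factor $\lambda\in[0,1]$. A first structure, with $\omega=(\theta,r,\gamma)$ and $r,\gamma\ge0$, is

$$G=\lambda s+\gamma+r\|\varphi\|-|y-\varphi^T\theta|. \tag{4}$$

For $\lambda=0$ this is the spherical ARX model of (Calafiore *et al.*, 2002). For $\lambda>0$, the part of the error allowance left unused at one instant remains available later.

The quadratic counterpart, with $P\succeq0$ and $\gamma\ge0$, is

$$G=\lambda s+\gamma+\varphi^TP\varphi-(y-\varphi^T\theta)^2. \tag{5}$$

Take $\lambda=1$. If $P=0$, consistency bounds the average noise energy on every initial window. If $\gamma=0$ and $P=r^2I$, it is the test of (Poolla *et al.*, 1994) for the residual to be produced from $\varphi$ by a causal time-varying operator of $\ell_2$ gain at most $r$. The order of this operator is unrestricted, although the reserve is scalar.

The memory may also come from the plant. Suppose that $Y(k)=\lambda Y(k-1)+y(k)$, where $\lambda$ is known and $y(k)$ is an unknown noisy function of the input $\varphi(k)$. Consider the free-run upper bound

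$$\hat Y(k)=\lambda\hat Y(k-1)+\varphi^T(k)\theta+\gamma,\qquad \hat Y(0)=Y(0).$$

Then $s=\hat Y-Y$ obeys (1) with $G=\lambda s+\varphi^T\theta+\gamma-y$. A lower bound can be identified separately. For $\lambda=1$ this covers integrating plants, whose output $Y$ is in general neither stationary nor mixing.

### 2.2 Optimal data-consistent models

Divide the observations into $L$ consecutive, possibly empty, *segments*. At each of the $L-1$ dividing instants the reserve is *restarted* from zero. Let $\mu(\omega)$ be a linear size measure, such as $\gamma+\alpha r$ in (4).

**Definition 2.** The optimal data-consistent model (ODCM) $\omega^*$ minimizes $\mu$ among the models consistent with every segment. Ties are broken by minimum Euclidean norm.

The same size and tie-break rule are used in all programs below. As is customary in scenario theory, we require throughout that they be solvable.

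**Assumption 2.** For any finitely many $x_i\in X$, the set $\{\omega\in\Omega: G(\omega,0,x_i)\ge0 \text{ for all } i\}$ has nonempty interior. The minimum of $\mu$ is attained in the programs of Definition 2 and in the cycle programs of Section 3.1.

Attainment is automatic for linear programs that are bounded below, and whenever $\mu$ has compact sublevel sets in $\Omega$.

For a data sequence $u$, let $\Omega(u)$ be the set of models consistent with it. By induction, every $s(k)$ is continuous and concave in $\omega$, so $\Omega(u)$ is closed and convex. Monotonicity in $s$ gives, for the concatenation $uv$,

$$\Omega(u)\cap\Omega(v)\subseteq\Omega(uv)\subseteq\Omega(u). \tag{6}$$

Hence the ODCM is consistent with the undivided record. Its size never exceeds that of the memoryless model obtained by restarting after every datum.

## 3. A CYCLE APPROACH TO MODEL RELIABILITY

### 3.1 From segments to cycles

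This subsection is deterministic. Fix data $x_1,\dots,x_M$. A *word* is a sequence of distinct labels from $\{1,\dots,M\}$, identified with the corresponding data sequence. A *list* $a$ is an ordered tuple of possibly empty words with disjoint labels, and $\Omega(a)$ is the intersection of their sets $\Omega(w)$.

A *cycle* $c$ is a nonempty word taken up to rotation. We set

$$\Omega^\circ(c)\doteq\bigcup_{w\text{ a rotation of }c}\Omega(w).$$

A permutation $\pi$ of a set of labels is regarded as a family of disjoint cycles. It has $K(\pi)$ cycles, and its *cycle program* has feasible set $\Omega^\circ(\pi)\doteq\bigcap_{c\in\pi}\Omega^\circ(c)$. Empty intersections equal $\Omega$. The optimal points of $\Omega(a)$ and $\Omega^\circ(\pi)$ are denoted by $\mathrm{sol}(a)$ and $\mathrm{sol}(\pi)$.

Write $\omega'\prec\omega$ if $\omega'$ has smaller size, or equal size and smaller norm. The set $\{\omega':\omega'\prec\omega\}$ is convex. If it contains $\omega'$, it contains the whole segment from $\omega'$ to $\omega$, except $\omega$. Consequently, constraints that hold on a neighborhood of a solution in $\Omega$ can be dropped without changing that solution. We call them *locally inactive*.

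**Lemma 1.** Let $c=(i_1,\dots,i_\ell)$. Then $\omega\in\Omega^\circ(c)$ if and only if there exist $s_0,\dots,s_\ell\ge0$ with

$$s_0=s_\ell,\qquad s_j\le G(\omega,s_{j-1},x_{i_j}),\quad j=1,\dots,\ell. \tag{7}$$

In particular, $\Omega^\circ(c)$ is closed and convex.

**Proof.** The reserves along a consistent rotation, with the last one lowered to zero, satisfy (7). Conversely, subtract $\min_j s_j$ from every entry of a solution of (7). By the upper inequality in (3), the result still satisfies (7), and one of its entries is zero. Start the recursion (1) at that position. By monotonicity its reserves dominate the corresponding entries, so this rotation is consistent.

The set $\Omega^\circ(c)$ is convex because it is a projection of the convex set (7). It is closed because it is a finite union of closed sets. □

To count words and cycles, take commuting variables $z_1,\dots,z_M$ with $z_i^2=0$. For a word, list or cycle, let $\langle\cdot\rangle$ be the product of the $z_i$ over its labels. A product of such monomials vanishes whenever a label is repeated, and all power series below are finite sums. For fixed $\omega\in\Omega$, define

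$$C\doteq\sum_{w:\ \omega\in\Omega(w)}\langle w\rangle,\qquad Z\doteq\sum_{c:\ \omega\in\Omega^\circ(c)}\langle c\rangle,$$

where the empty word contributes $1$ to $C$.

**Lemma 2.** $C=\exp Z$.

**Proof.** Call a word a *failure* if it is inconsistent with $\omega$ while all its proper prefixes are consistent. Let $F$ be the sum of $\langle f\rangle$ over all failures, and let $U=\sum_i z_i$. Every word factors uniquely into a sequence of failures followed by a consistent word. Therefore $(1-U)^{-1}=(1-F)^{-1}C$, and

$$\log C=\sum_{j\ge1}\frac{U^j}{j}-\sum_{j\ge1}\frac{F^j}{j}.$$

The first sum counts each cycle once. The second counts each cycle once for every way of cutting it into failures. It suffices to show that a cycle $c$ has no such cutting if $\omega\in\Omega^\circ(c)$, and exactly one otherwise.

Let $c$ have length $\ell$, and extend its data periodically over the integers. Start from zero reserve just after position $i$, and let $t(i)\le\infty$ be the first position at which the reserve is negative. By (6),

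$$i\le i'<t(i)\quad\Longrightarrow\quad t(i')\le t(i). \tag{8}$$

Thus any two intervals $(i,t(i)]$ are disjoint or nested. A cutting of $c$ is the same as an $\ell$-periodic tiling of the integers by finite intervals of this form.

Suppose that the rotation starting after $i'$ is consistent. Then $t(i')=\infty$ by (6). By (8), no finite interval contains $i'+1$, so there is no tiling.

Suppose that no rotation is consistent. All intervals then have length at most $\ell$, and the maximal ones form a periodic tiling. In any tiling, a maximal interval $(i,t(i)]$ is a union of tiles. The first of these tiles starts at $i$, so it equals $(i,t(i)]$. The tiling is therefore unique. □

Lemma 2 concerns a fixed model, whereas the ODCM depends on the data. We pass from one to the other by the linearity of the Euler characteristic (Hadwiger, 1955): if $D_1,\dots,D_h\subset\mathbb R^d$ are compact convex sets and $\sum_i a_i\mathbf 1_{D_i}\equiv0$, then $\sum_{i:D_i\ne\emptyset}a_i=0$.

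**Theorem 1.** (Cycle representation). For every set $S$ of labels, every integer $L\ge0$ and every $\omega\in\Omega$,

$$\sum_a\mathbf 1\{\mathrm{sol}(a)=\omega\}=\sum_\pi L^{K(\pi)}\,\mathbf 1\{\mathrm{sol}(\pi)=\omega\}. \tag{9}$$

Here $a$ ranges over the lists of $L$ words using exactly the labels in $S$, $\pi$ ranges over the permutations of $S$, and $0^0=1$.

**Proof.** By Lemma 2, $C^L=\exp(LZ)$ at every point of $\Omega$. Comparing the coefficients of $\prod_{i\in S}z_i$ gives an identity of functions,

$$\sum_a\mathbf 1_{\Omega(a)}=\sum_\pi L^{K(\pi)}\,\mathbf 1_{\Omega^\circ(\pi)}. \tag{10}$$

All these sets are closed and convex. Multiply (10) by the indicator of a compact convex set $D$ and apply the Euler characteristic. It follows that the sets meeting $D$ have the same total weight on the two sides.

Fix $\omega$. Among the finitely many points $\mathrm{sol}(a)$ and $\mathrm{sol}(\pi)$, take those that are $\prec\omega$. Let $D'$ be their convex hull, and let $D$ be the convex hull of $D'\cup\{\omega\}$. Every point of $D$ other than $\omega$ is $\prec\omega$. Hence one of the sets in (10) has optimal point $\omega$ exactly when it meets $D$ but not $D'$. Subtracting the identity for $D'$ from the identity for $D$ proves (9). □

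The weights $L^{K(\pi)}$ define the permutation distribution of (Ewens, 1972). For $L=1$, the theorem says that placing the data in a uniformly random order, or on the cycles of a uniformly random permutation, produces optimal models with the same distribution.

### 3.2 Long-run reliability

Let the data be i.i.d. Suppose that a fixed model $\omega$ is used indefinitely, and that its reserve is reset to zero after each wrong prediction. Let $\tau$ be the time of the first wrong prediction, starting from zero reserve. We define the *reliability* as

$$R(\omega)\doteq1-\frac1{E[\tau]},$$

with $1/\infty=0$. By the law of large numbers for renewal processes, $R(\omega)$ is the long-run fraction of correct predictions. For a memoryless model it is the usual probability of consistency with a new datum.

We use the following result of (Campi and Garatti, 2008). Consider a program in $\mathbb R^d$ with linear cost and $h\ge d$ i.i.d. closed convex constraints. Assume that every finite set of constraints gives a feasible set with nonempty interior, on which the minimum is attained, and break ties by minimum norm. Then the probability $V$ that the solution violates a new constraint satisfies

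$$\mathrm{Prob}\{V>\eta\}\le\sum_{i=0}^{d-1}\binom hi\eta^i(1-\eta)^{h-i}. \tag{11}$$

**Theorem 2.** Let the DGM be i.i.d. Let the ODCM be computed from $L\ge1$ segments whose lengths are independent of each other and of the data, and geometric on $\{0,1,\dots\}$ with mean $T>0$. Then, for $0<\epsilon<1$,

$$\mathrm{Prob}\{R(\omega^*)<1-\epsilon\}\le e^{-\kappa}\sum_{i=0}^{d-1}\frac{\kappa^i}{i!},\qquad \kappa\doteq L\ln(1+\epsilon T). \tag{12}$$

**Proof.** Put $p=T/(T+1)$. If the data are labeled in random order, each list on $M$ labels has probability $(1-p)^Lp^M/M!$. By Theorem 1, $\omega^*$ is distributed as $\mathrm{sol}(\pi)$, where the labels carry i.i.d. data and $(M,\pi)$ has probability

$$(1-p)^Lp^ML^{K(\pi)}/M!.$$

There are $M!/\prod_\ell(\ell^{k_\ell}k_\ell!)$ permutations with $k_\ell$ cycles of length $\ell$. Hence, as in (Shepp and Lloyd, 1966), the $k_\ell$ are independent Poisson variables with means $Lp^\ell/\ell$.

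Let $c_\ell$ be a cycle of $\ell$ new data, and define

$$g(\omega)\doteq\sum_{\ell\ge1}\frac{p^\ell}{\ell}\,\mathrm{Prob}\{\omega\notin\Omega^\circ(c_\ell)\}.$$

Assign each cycle of $\pi$ independently and uniformly to one of $h$ groups. By Poisson splitting, the groups are i.i.d. Each imposes one closed convex constraint, which a fixed $\omega$ satisfies with probability $e^{-Lg(\omega)/h}$. Assumption 2 and (6) allow us to apply (11), with $\eta=1-e^{-\kappa/h}$. Letting $h\to\infty$ gives

$$\mathrm{Prob}\{Lg(\omega^*)>\kappa\}\le e^{-\kappa}\sum_{i=0}^{d-1}\frac{\kappa^i}{i!}. \tag{13}$$

It remains to relate $g$ to $R$. Fix $\omega$, and put $q_t=\mathrm{Prob}\{\tau>t\}$ and $Q=\sum_{t\ge0}p^tq_t$. Take expectations in (10) with $L=1$, multiply by $(1-p)p^M/M!$ and sum over $M$. This yields

$$(1-p)Q=e^{-g(\omega)}.$$

Suppose that $R(\omega)<1$, so that $\bar\tau\doteq E[\tau]=\sum_tq_t$ is finite. By (6) and independence, $q_{t+j}\ge q_tq_j$. Therefore

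$$\bar\tau-Q=(1-p)\sum_{t\ge0}p^t\sum_{j\ge1}q_{t+j}\ge(1-p)(\bar\tau-1)Q.$$

Rearranging gives $e^{g(\omega)}\ge1+T/\bar\tau$. Thus $R(\omega)<1-\epsilon$ implies $Lg(\omega)>\kappa$, and (12) follows from (13). □

The proof shows that a single segment can be divided into arbitrarily many independent scenarios. This is why (12) tends to zero as $T\to\infty$ for every $L$, including $L<d$.

For $T=1/\epsilon$, the right-hand side of (12) is at most $2^{d-1-L/2}$. Confidence $1-\delta$ is then reached with about $2(d+\log_2(1/\delta))/\epsilon$ data on average. In this regime $L$ exceeds $d$, and treating whole segments as scenarios would give the same order.

### 3.3 Reliability of the next prediction

We now fix the number $N$ of observations and the number $m\ge0$ of restarts. The restart instants $0\le t_1\le\dots\le t_m\le N$ are drawn uniformly among the $\binom{N+m}{m}$ possibilities, independently of the data. A restart at $t$ takes place after datum $t$.

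The ODCM predicts $y(N+1)$ by (2), using the reserve at the end of the last segment, which is zero if that segment is empty. Let $p_N$ be the probability, over the data and the restarts, that this prediction is wrong.

A cycle of $\pi$ is a *support cycle* if its removal changes the solution. Let $J(\pi)$ be the number of support cycles. We call $\pi$ *nondegenerate* if its support cycles alone give the solution $\mathrm{sol}(\pi)$. In that case, a subfamily of $\pi$ has this solution exactly when it contains every support cycle.

The usual argument from Helly's theorem gives $J(\pi)\le d$. Indeed, suppose there were $d+1$ support cycles. Take their constraint sets, together with the set of points $\prec\mathrm{sol}(\pi)$ that satisfy all remaining cycles. Any $d+1$ of these $d+2$ convex sets intersect. Hence all of them do, contradicting optimality.

For $0\le j\le K$ define

$$b_m(j,K)\doteq\big[(m+1)^j-m^j\big]\,m^{K-j},$$

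which is nondecreasing in $j$. In the next theorem, sums run over the permutations of $N+1$ labels.

**Theorem 3.** Let $x(1),\dots,x(N+1)$ be i.i.d., or merely exchangeable. If almost surely all permutations are nondegenerate, then

$$p_N=\frac{E\sum_\pi b_m(J(\pi),K(\pi))}{(N+1)!\,\binom{N+m}{m}}. \tag{14}$$

With or without degeneracy,

$$p_N\le\epsilon_m(N,d)\doteq\frac{\sum_\pi b_m(\min\{d,K(\pi)\},K(\pi))}{(N+1)!\,\binom{N+m}{m}}. \tag{15}$$

The number $\epsilon_0(N,d)$ is the probability that a uniform permutation of $N+1$ objects has at most $d$ cycles. For $m\ge1$,

$$\epsilon_m(N,d)\le\frac{m\,[(1+1/m)^d-1]}{N+1}. \tag{16}$$

**Proof.** Call a list of $m+1$ words *critical* if its last word is nonempty and deleting its last label changes the solution. Equivalently, the solution of the shortened list gives a negative reserve at that label. There are $(N+1)!\binom{N+m}{m}$ lists on $N+1$ labels with a nonempty last word. By exchangeability, $p_N$ is the expected fraction of them that are critical. We count them for fixed data.

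*Step 1: the nondegenerate case.* Fix $\omega$. Let $A_L$ be the sum of $\langle a\rangle$ over all lists of $L$ words with solution $\omega$, on any set of labels. Let $W$ be the corresponding sum over critical lists. At the solution of a critical list the final reserve is exactly zero, since otherwise the last constraint would be locally inactive.

Take a list of $m+1$ words with solution $\omega$. Write its last word as $uv$, where $u$ is the shortest prefix which, together with the other words, already gives the solution $\omega$. Either $u$ is empty or the list ending with $u$ is critical. In both cases the reserve after $u$ is zero, so $\omega\in\Omega(v)$.

Conversely, take a list with solution $\omega$ that is critical or has an empty last word. Appending a word $v$ on unused labels, with $\omega\in\Omega(v)$, preserves the solution, and the decomposition above recovers $v$. Hence $A_{m+1}=(A_m+W)C$. By Lemma 2,

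$$W=A_{m+1}\exp(-Z)-A_m.$$

Use Theorem 1 to extract the coefficient of $z_1\cdots z_{N+1}$. The first term is a sum over pairs $\sigma\subseteq\pi$ with $\mathrm{sol}(\sigma)=\mathrm{sol}(\pi)=\omega$, each with weight

$$(m+1)^{K(\sigma)}(-1)^{K(\pi)-K(\sigma)}.$$

For nondegenerate $\pi$, the family $\sigma$ must contain the $J$ support cycles and is otherwise arbitrary. The weights therefore add up to $(m+1)^Jm^{K-J}$. The term $A_m$ subtracts $m^K$. Summing over the finitely many possible solutions gives

$$\#\{\text{critical lists on all }N+1\text{ labels}\}=\sum_\pi b_m(J(\pi),K(\pi)). \tag{17}$$

This proves (14). Since $J\le\min\{d,K\}$, the count is at most the numerator of (15). Note that the derivation of (17), and the bound on $J$, remain valid for a continuous convex size and for a function $G$ that depends on the label.

*Step 2: removing degeneracy.* Intersect $\Omega$ with a closed ball containing all solutions and a point of the set in Assumption 2. Replace $\mu$ by $\mu+\eta\|\omega\|^2$ and $G(\cdot,\cdot,x_i)$ by $G(\cdot,\cdot,x_i)+\xi_i$, where $\eta,\xi_i>0$.

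The perturbed feasible sets contain the original ones. By compactness and uniqueness, as $\xi\to0$ and then $\eta\to0$, every solution converges to the original minimum-norm solution. Criticality is a strict inequality at such a solution. Thus, for some $\eta>0$ and all sufficiently small $\xi$, every critical list remains critical. It suffices to show that, for almost every $\xi$, all permutations are nondegenerate.

For a family $\sigma$, the optimal value is convex, hence continuous, in $\xi$ on the open positive orthant. By compactness and uniqueness, $\mathrm{sol}(\sigma)$ is continuous too. Let $c$ be a cycle disjoint from $\sigma$, and fix the $\xi_i$ outside $c$. This fixes $\mathrm{sol}(\sigma)$.

The values of $(\xi_i)_{i\in c}$ for which the perturbed system (7) is solvable at $\mathrm{sol}(\sigma)$ form a convex set, whose boundary has measure zero. In its interior, the inequalities involving $G$ can all be satisfied strictly. By Fubini's theorem, the following therefore holds for almost every $\xi$ and all pairs $(\sigma,c)$: if $\mathrm{sol}(\sigma)$ satisfies $c$, then so does a neighborhood of it in $\Omega$.

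Now take a minimal subfamily $\sigma\subseteq\pi$ with solution $\mathrm{sol}(\pi)$. All cycles outside $\sigma$ are locally inactive. If the removal of some $c\in\sigma$ from $\pi$ preserved the solution, we could drop these cycles as well, contradicting minimality. So $\sigma$ is the family of support cycles, and $\pi$ is nondegenerate. This proves (15).

*Step 3: evaluation.* For $K\ge1$, $b_0(j,K)$ is one if $j=K$ and zero otherwise, which gives the statement on $\epsilon_0$. For $m\ge1$ we have

$$b_m(j,K)=\big[(1+1/m)^j-1\big]m^K,\qquad \sum_\pi m^{K(\pi)}=m(m+1)\cdots(m+N).$$

The last product equals $m\,N!\binom{N+m}{m}$, and (16) follows. □

As $m\to\infty$, (16) becomes the memoryless bound $d/(N+1)$. The certificate also extends to a longer horizon, with no refitting.

**Corollary 1.** Let the DGM be exchangeable and $m\ge1$. The probability that the ODCM is falsified by at least one of the next $H$ data is at most

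$$\Big[\big(1+\tfrac1m\big)^d-1\Big]\Big[\big(1+\tfrac H{N+1}\big)^m-1\Big].$$

**Proof.** If the first falsification occurs at time $t+1$, the model is still the ODCM at time $t$, with the same restarts. The distribution of these restarts is at most $\binom{t+m}{m}/\binom{N+m}{m}$ times the uniform distribution for $t$ data. Apply (16) and sum over $N\le t<N+H$, using

$$\frac m{t+1}\binom{t+m}{m}=\binom{t+m+1}{m}-\binom{t+m}{m}.$$

The result follows from $\binom{N+H+m}{m}/\binom{N+m}{m}\le(1+H/(N+1))^m$. □

## 4. ODCM FOR ARX STRUCTURES WITH DYNAMIC UNCERTAINTY

### 4.1 Computing the ODCM

Consider structure (4), with size $\gamma+\alpha r$ and $\alpha\ge0$. Set $\lambda_k=0$ at the first instant of each segment, and $\lambda_k=\lambda$ otherwise. The minimum size is found from the linear program

$$\begin{aligned}&\text{minimize }\gamma+\alpha r,\text{ subject to:}\\ &r,\gamma\ge0,\qquad s_k\ge0,\\ &s_k+|y(k)-\varphi^T(k)\theta|\le\lambda_ks_{k-1}+\gamma+r\|\varphi(k)\|,\\ &k=1,\dots,N.\end{aligned}$$

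Indeed, the reserves of a consistent model are feasible values of $s_k$, and any feasible $s_k$ are dominated by the reserves. Once $s(N)$ has been recomputed from (1), the prediction interval has endpoints

$$\varphi^T(N+1)\theta\pm\big(\gamma+r\|\varphi(N+1)\|+\lambda_{N+1}s(N)\big).$$

### 4.2 Reliability analysis

The program is bounded below and strictly feasible for large $\gamma$. By Lemma 1 the same is true of the cycle programs, which are also linear. Thus Assumption 2 holds.

**Corollary 2.** For structure (4) with any $\lambda\in[0,1]$, any i.i.d. DGM and $n+2$ random restarts,

$$p_N\le(e-1)\,\frac{n+2}{N+1}.$$

**Proof.** Take $m=d=n+2$ in (16). □

We next show that (15) cannot be improved, even for a pure gain model.

**Theorem 4.** (Sharpness). Consider (4) with $\gamma$ fixed at zero, nonzero regressors, size $\mu=r$ and any $0<\lambda\le1$, so that $d=n+1$. For all $n,N\ge1$ and $m\ge0$, the supremum of $p_N$ over i.i.d. DGMs equals $\epsilon_m(N,n+1)$.

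**Proof.** Take $(\varphi_i,y_i)=\Lambda^{\nu_i}(u_i,v_i)$. Here $\nu_i$ is uniform on $[0,1]$, $u_i$ is uniform on the unit sphere, $v_i$ is standard normal, and all are independent. By (17), it suffices to show that each fixed permutation is nondegenerate with $J=\min\{n+1,K\}$, with probability tending to one as $\Lambda\to\infty$.

Call the label $i$ with the largest $\nu_i$ in a cycle $c$ its *leader*. Almost surely the following two facts hold.

(a) Any fixed $(\theta,r)$ with $|v_i-u_i^T\theta|<r$ belongs to $\Omega^\circ(c)$ for large $\Lambda$. To see this, start the rotation at the leader. Since $\lambda>0$, its contribution to the reserve dominates all later ones.

(b) Every $(\theta,r)\in\Omega^\circ(c)$ satisfies
$$|v_i-u_i^T\theta|\le r\sum_{j\in c}\Lambda^{\nu_j-\nu_i}=(1+o(1))\,r,$$
because each datum $j$ supplies an allowance of only $r\Lambda^{\nu_j}$.

Suppose first that $K\ge n+1$. Consider the minimax fit of the $K$ leaders, that is, the minimization of $r$ subject to $|v_i-u_i^T\theta|\le r$. Almost surely any $n$ of the $u_i$ are linearly independent, so the fit is unique and has at least $n+1$ active constraints (Cheney, 1966). Since the $v_i$ have a joint density, almost surely $r>0$ and exactly $n+1$ constraints are active. Removing any of these strictly lowers the optimal value, because the other $n$ active residuals can then be reduced simultaneously.

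By (a) and (b), $\mathrm{sol}(\pi)$ converges to this fit. Apply (a) to the vertices of a small simplex around the fit. By convexity, the cycles with inactive leaders are locally inactive for large $\Lambda$. Again by (a), removing a cycle with an active leader strictly lowers the optimal value for large $\Lambda$. Thus $\pi$ is nondegenerate with $J=n+1$.

Suppose now that $K\le n$. Remove a cycle $c$ with leader $i$, and let $(\theta',r')$ be the solution of the remaining program. The remaining leaders can be interpolated exactly, so $r'\to0$ by (a). Conditionally on all the $\nu_j$, all the $u_j$ and the data outside $c$, the variable $v_i$ is standard normal. Hence (b) gives

$$\mathrm{Prob}\{(\theta',r')\in\Omega^\circ(c)\}\le E\min\{1,(N+1)r'\}\longrightarrow0.$$

With probability tending to one, all $K$ cycles are therefore support cycles. □

The number of cycles of a uniform permutation of $N+1$ objects is a sum of independent Bernoulli variables with means $1,1/2,\dots,1/(N+1)$. Such a sum has a median no larger than its mean rounded up (Jogdeo and Samuels, 1968). Consequently $\epsilon_0(N,d)\ge1/2$ whenever this mean is at most $d$, and in particular when $N+1\le e^{d-1}$.

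For example, $d=10$ and $N=10^4$ give the following values.

| Restarts | Worst-case probability of a wrong prediction |
|---|---|
| $0$ | at least $0.5$ |
| $1$ | at most $0.103$ |
| $3$ | at most $0.0051$ |
| $10$ | at most $0.0016$ |
| after every datum (no memory) | at most $0.0010$ |

## 5. DISCUSSION AND FUTURE DIRECTIONS

For i.i.d. data, optimal convex models with a non-amplified scalar memory admit distribution-free certificates. In the worst case, the memory makes the number of data needed for a reliable next prediction exponential in $d$. With $d$ random restarts this dependence becomes linear again, while the segments still have mean length $N/(d+1)$.

The upper inequality in (3) cannot simply be omitted. Let $x(k)$ be uniform on the $h$ vertices of a regular polygon $\Pi$, and define

$$\beta(\theta,x)\doteq\max\{t\in[0,1]:\ \theta\in tx+(1-t)\Pi\}.$$

This function is concave and piecewise linear in $\theta$. It equals one only at $x$ and vanishes at the other vertices. So there is a constant $B$ with $\beta(\theta,x')\le B(1-\beta(\theta,x))$ for all vertices $x'\ne x$. Take $\omega=(\theta,r)\in\Pi\times[-1,\infty)$, $\mu=r$, no restarts, and

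$$G=r+\min\{s+\beta,\ \Lambda^2s+1-\Lambda(1-\beta)\},\qquad \Lambda>N\max\{B,1\}.$$

All assumptions hold except the upper inequality in (3). If no later datum equals $x(1)$, then

$$s(N)\le1+Nr-(\Lambda-NB)\big(1-\beta(\theta,x(1))\big).$$

The model $(x(1),-1/N)$ has reserves $s(k)=1-k/N$ for $1\le k\le N$, so it is the ODCM, and it fails at time $N+1$. Hence $p_N\ge(1-1/h)^N$, which is arbitrarily close to one although $d=3$.

Two limits of the results should be kept in mind. First, the memory reduces the size $\mu$, for instance the gain to be used in a robust design. The prediction interval includes the reserve, and need not be narrower than that of a memoryless model. Second, the data $x(k)$ must be i.i.d., or exchangeable in Section 3.3. This permits the integrating plants of Section 2.1, but in general it excludes regressors made of overlapping lags.

We leave open which dependent DGMs, and which structures with several coupled reserves, admit comparable certificates. Lemma 2 uses only (6), so it survives with several monotone reserves. The steps that use a single reserve are the convexity in Lemma 1 and the return to the initial state at an active constraint.
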